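# Almost Sure Convergence of Nearest-Neighbor Divergence Estimates: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-nearest-neighbor estimate of the Kullback-Leibler divergence with fixed $k$. Pérez-Cruz stated that it converges almost surely to $D(P\|Q)$ whenever $P$ and $Q$ have densities and $P\ll Q$. That statement cannot be proved at full strength, because it is false, even for $P=Q$ on $[0,1]$ with equal sample sizes. We give a short proof of a corrected statement. If $P$ has finite differential entropy and a finite logarithmic moment, the estimate converges almost surely for every such $Q$, whether the divergence is finite or infinite. Neither condition can be deleted, and under the moment condition finite entropy is also necessary.

## 1 Introduction

Nearest-neighbor distances give estimates of information theoretic measures without a consistent density estimate. Kozachenko and Leonenko [6] used them for the differential entropy, and the method was carried over to the divergence in [7, 14]. Pál et al. [10] pointed out errors in the early consistency proofs. Bulinski and Dimitrov [2] later proved mean-square consistency of the divergence estimate under six integral conditions on the two densities, and Zhao and Lai [15] obtained rates for smooth densities.

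Pérez-Cruz [11, Theorem 1] claimed almost sure convergence assuming only absolute continuity. His argument finds the limit law of one summand and then, in equation (7) of that paper, applies the law of large numbers. The summands, however, are dependent and change with the sample size, and a limit law does not control their extreme values.

The closest work on almost sure convergence is by Devroye and Györfi [3], who treat the entropy estimate for $k=1$ and bounded support. Their proof combines a fourth-moment Efron-Stein inequality, a covering by cones, integrability bounds for two maximal functions and Breiman's ergodic theorem. We know of no earlier valid proof of almost sure convergence for the fixed-$k$ divergence estimate.

This paper has two results. First, we prove the conclusion of [11, Theorem 1] under the assumption

$$\mathbb E\log(1+\|X\|)<\infty\quad\text{and}\quad \mathbb E|\log p(X)|<\infty,\qquad X\sim P, \tag{A}$$

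where $p$ is the density of $P$. Nothing more is asked of $Q$. Second, we show that the original statement is false, and that it stays false if only one half of (A) is added.

The proof is simpler than that of [3] in three ways. One maximal inequality supplies both the geometry and the integrability. Clipping the logarithm replaces the Efron-Stein computation with a count of the affected terms. A deterministic bound on the neighbor distances lets the ordinary strong law replace the ergodic theorem.

Several ideas are borrowed. Separating the mass of a nearest-neighbor ball from its average density, and dominating the latter by maximal functions, comes from [1, 3]. The maximal inequality for general measures was applied to nearest-neighbor entropy estimation in [5], and truncation was used in [13]. Lemma 1(a) is a form of Stone's lemma [12], and its use with McDiarmid's inequality is classical in pattern recognition [4, Chapter 11].

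Section 2 proves the corrected theorem. Section 3 covers entropy and mutual information, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Estimation of the Kullback-Leibler Divergence

Let $P\ll Q$ be probability measures on $\mathbb R^d$ with densities $p$ and $q$, and let

$$D(P\|Q)=\int p\log\frac pq\in[0,\infty].$$

Since $\mathbb E\log^+(q/p)(X)\le\int q=1$, the divergence is finite exactly when $\log(p/q)$ is $P$-integrable.

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences from $P$ and $Q$. Fix $k\ge1$, and let $m=m_n$ be any deterministic sequence tending to infinity. (Proposition 3 explains why a sequence must be chosen.) For $i\le n$, let $r_i$ and $s_i$ be the distances from $X_i$ to its $k$th nearest neighbor in $\{X_j:j\le n,\ j\ne i\}$ and in $\{Y_j:j\le m\}$, respectively. Write $B(x,r)$ for the closed Euclidean ball and $|B|$ for volume. The estimate is

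$$\widehat D_k=\frac dn\sum_{i=1}^n\log\frac{s_i}{r_i}+\log\frac m{n-1}
=\frac1n\sum_{i=1}^n\log\frac{m\,|B(X_i,s_i)|}{(n-1)\,|B(X_i,r_i)|}. \tag{1}$$

Define the masses of these balls, and the error made by averaging a density $g$ over a ball:

$$U_i=P(B(X_i,r_i)),\qquad V_i=Q(B(X_i,s_i)),\qquad e_g(x,r)=\log\frac{\int_{B(x,r)}g}{g(x)\,|B(x,r)|}.$$

Then (1) becomes

$$\widehat D_k=\frac1n\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)}
+\frac1n\sum_{i=1}^n\log\frac{mV_i}{(n-1)U_i}
+\frac1n\sum_{i=1}^n\big[e_p(X_i,r_i)-e_q(X_i,s_i)\big]. \tag{2}$$

Lemmas 2 and 3 show that the last two averages vanish. Besides the strong law and Lebesgue's differentiation theorem, we use two textbook inequalities.

**Maximal inequality** [8, Theorem 2.19]. For finite Borel measures $\mu,\nu$ on $\mathbb R^d$ and $x$ in the support of $\mu$, put $M_\mu\nu(x)=\sup_{r>0}\nu(B(x,r))/\mu(B(x,r))$. There is a constant $c_d$, depending only on $d$, such that

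$$\mu\{M_\mu\nu\ge t\}\le c_d\,\nu(\mathbb R^d)/t\qquad(t>0). \tag{3}$$

**McDiarmid's inequality** [9]. If a function $F$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then

$$\mathbb P(|F-\mathbb EF|>\varepsilon)\le2\exp\big(-2\varepsilon^2/(Nc^2)\big). \tag{4}$$

**Lemma 1.** *Let $\mu,\nu$ be finite Borel measures on $\mathbb R^d$.*

*(a) For every $y\in\mathbb R^d$ and $a>0$, we have $\mu\{x:\mu(B(x,\|x-y\|))\le a\}\le c_d\,a$.*

*(b) If $\mu$ has a density $g$ and $\mathbb E\log^+(p/g)(X)<\infty$, then $\mathbb E\log^+M_\mu\nu(X)<\infty$.*

*Proof.* For (a), apply (3) with $\nu=\delta_y$ and $t=1/a$. For (b), write $M=M_\mu\nu$. By (3), $\int\sqrt M\,d\mu<\infty$. Now integrate $\frac12\log^+M\le\log^+(p/g)+\sqrt M\,g/p$ with respect to $P$. $\square$

**Lemma 2.** *Let $\psi$ be the digamma function. If $D(P\|Q)<\infty$, then almost surely*

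$$\frac1n\sum_{i=1}^n\log\big((n-1)U_i\big)\to\psi(k)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\log(mV_i)\to\psi(k).$$

*Proof.* Let $V_m(x)$ be the $k$th smallest of the numbers $Q(B(x,\|x-Y_j\|))$, $j\le m$, so that $V_i=V_m(X_i)$. These numbers are i.i.d. uniform on $[0,1]$, because $r\mapsto Q(B(x,r))$ is the continuous distribution function of $\|x-Y_j\|$. Hence $V_m(x)$ has the law of $\beta_m$, where $\beta_N$ denotes the $k$th smallest of $N$ independent uniforms. Likewise, $U_i$ has the law of $\beta_{n-1}$.

The beta law gives $\mathbb E\log(N\beta_N)=\log N+\psi(k)-\psi(N+1)\to\psi(k)$. Also,

$$\mathbb P(N\beta_N\le t)\le t,\qquad \mathbb P(N\beta_N>t)\le2^ke^{-t/2}. \tag{5}$$

The first is a union bound. For the second, let $t\le N$ and $Z\sim\mathrm{Bin}(N,t/N)$, and use $\mathbb P(Z<k)\le2^k\,\mathbb E2^{-Z}$.

*Clipping.* Let $\ell_N(u)$ be $\log(Nu)$ clipped to the interval $[-2\log N,\frac14\log N]$. Integrating (5) against $dt/t$ gives

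$$\mathbb E\,|\log(N\beta_N)-\ell_N(\beta_N)|\le N^{-2}+2^{k+1}e^{-N^{1/4}/2},$$

which is summable in $N$. Define

$$A_n=\frac1n\sum_{i=1}^n\log\big((n-1)U_i\big),\qquad G_m=\int\log\big(mV_m(x)\big)\,P(dx),$$

and their clipped versions $A_n'=\frac1n\sum_i\ell_{n-1}(U_i)$ and $G_m'=\int\ell_m(V_m(x))\,P(dx)$. Then $\sum_n\mathbb E|A_n-A_n'|$ and $\sum_m\mathbb E|G_m-G_m'|$ are finite. So both differences tend to zero almost surely, and $\mathbb EA_n'$ and $\mathbb EG_m'$ tend to $\psi(k)$.

*First limit.* Move one point $X_j$ from $y$ to $y'$. For $i\ne j$, the distance $r_i$ can change only if $B(X_i,\|X_i-y\|)$ or $B(X_i,\|X_i-y'\|)$ contains at most $k$ unmoved points, counting $X_i$. By Lemma 1(a) for the counting measure of the unmoved points, there are at most $2c_dk$ such indices $i$. Thus $A_n'$ changes by $O(n^{-1}\log n)$. By (4) and the Borel-Cantelli lemma, $A_n'-\mathbb EA_n'\to0$ almost surely, so $A_n\to\psi(k)$.

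*Second limit.* Let $S=\{p\le m^{1/8}q\}$. The part of the integral $G_m'$ outside $S$ is bounded in absolute value by the deterministic quantity

$$2\log m\cdot P\{\log(p/q)>\tfrac18\log m\},$$

which tends to zero because $\log(p/q)$ is $P$-integrable.

Now move one point $Y_j$ from $y$ to $y'$. Since $\ell_m$ is nondecreasing and is constant on $[m^{-3/4},1]$, the value $\ell_m(V_m(x))$ can change only if $B(x,\|x-y\|)$ or $B(x,\|x-y'\|)$ has $Q$-mass below $m^{-3/4}$. By Lemma 1(a), such $x$ form a set of $Q$-measure at most $2c_dm^{-3/4}$. Its intersection with $S$ has $P$-measure at most $2c_dm^{-5/8}$, so the integral over $S$ changes by $O(m^{-5/8}\log m)$. As $5/8>1/2$, (4) and Borel-Cantelli apply again. Hence $G_m'-\mathbb EG_m'\to0$ and $G_m\to\psi(k)$ almost surely.

Finally, given the $Y_j$, the variables $\xi_i=\log(mV_i)-G_m$, $i\le n$, are i.i.d. and centered. Therefore

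$$\mathbb E\Big(\frac1n\sum_{i=1}^n\xi_i\Big)^4\le\frac{3\,\mathbb E\xi_1^4}{n^2}\le\frac{48}{n^2}\sup_{N\ge k}\mathbb E\log^4(N\beta_N).$$

The supremum is finite by (5). The bound is summable, so $\frac1n\sum_i\xi_i\to0$ almost surely. $\square$

Only the next lemma uses (A).

**Lemma 3.** *If (A) holds and $D(P\|Q)<\infty$, then almost surely*

$$\frac1n\sum_{i=1}^n|e_p(X_i,r_i)|\to0\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|e_q(X_i,s_i)|\to0.$$

*Proof.* Translate so that the support $K$ of $P$ contains the origin. For an integer $L\ge1$, let $\rho_L(x)=1/L$ if $\|x\|\le L$, and $\rho_L(x)=1+\|x\|$ otherwise. Cover $K\cap B(0,L)$ by finitely many balls of radius $1/(2L)$ centered in $K$. Each has positive mass under $P$ and $Q$, so almost surely each eventually holds $k+1$ points of both samples. From then on, every point of $K\cap B(0,L)$, including the origin, has $k+1$ points of each sample within distance $1/L$. Thus, almost surely, for all large $n$,

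$$r_i,\ s_i\le\rho_L(X_i)\qquad\text{for every }i\le n. \tag{6}$$

Let $(\mu,g)$ be $(P,p)$ or $(Q,q)$, and put $\omega_L(x)=\sup_{0<r\le\rho_L(x)}|e_g(x,r)|$. By (6) and the strong law, the corresponding average in the lemma has upper limit at most $\mathbb E\omega_L(X)$, for every $L$. By Lebesgue's differentiation theorem, $\omega_L\to0$ $P$-almost everywhere. It remains to dominate all the $\omega_L$ by one $P$-integrable function.

Let $W$ be the finite measure with density $w(x)=(1+\|x\|)^{-d-1}$. On a ball $B=B(x,r)$ with $r\le1+\|x\|$, we have $(2+2\|x\|)^{-d-1}\le w\le1$. Writing

$$\frac{\mu(B)}{|B|}=\frac{\mu(B)}{W(B)}\cdot\frac{W(B)}{|B|}, \tag{7}$$

we obtain

$$\omega_L(x)\le\log^+M_W\mu(x)+\log^+M_\mu W(x)+(d+1)\log(2+2\|x\|)+|\log g(x)|.$$

By (A), $\log w$ and $\log p$ are $P$-integrable. So is $\log q$, since the divergence is finite. This handles the last two terms, and Lemma 1(b) then handles the first two. $\square$

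**Theorem 1.** *Let $P\ll Q$ have densities on $\mathbb R^d$, and let $P$ satisfy (A). For every fixed $k$ and every sequence $m_n\to\infty$,*

$$\widehat D_k\xrightarrow{a.s.}D(P\|Q)\in[0,\infty].$$

*Proof.* If the divergence is finite, apply the strong law, Lemma 2 and Lemma 3 to the three averages in (2).

If it is infinite, take $0<\varepsilon<1/2$ and let $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$, with density $q_\varepsilon$. Then $D(P\|Q_\varepsilon)\le\log(1/\varepsilon)$. Build an i.i.d. sequence from $Q_\varepsilon$ by independent coin tosses: take the next unused $Y_j$ with probability $1-\varepsilon$, and a fresh point from $P$ otherwise. Almost surely, for large $m$, its first $2m$ terms include $Y_1,\dots,Y_m$. Adding points can only shorten neighbor distances, so the estimate $\widehat D_k^\varepsilon$ based on these $2m$ terms satisfies $\widehat D_k\ge\widehat D_k^\varepsilon-\log2$. The finite case gives

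$$\liminf_n\widehat D_k\ge D(P\|Q_\varepsilon)-\log2\qquad\text{almost surely.}$$

Let $\varepsilon\to0$ along a sequence. Fatou's lemma for the nonnegative functions $p\log(p/q_\varepsilon)-p+q_\varepsilon$ shows that $D(P\|Q_\varepsilon)\to\infty$. $\square$

## 3 Differential Entropy and Mutual Information Estimation

The same lemmas apply to the differential entropy $h(X)=-\mathbb E\log p(X)$ and its estimate

$$\widehat h_k(X)=\frac1n\sum_{i=1}^n\log\frac{(n-1)|B(X_i,r_i)|}{k}.$$

**Theorem 2.** *Under (A), $\widehat h_k(X)\xrightarrow{a.s.}h(X)-\gamma_k$, where $\gamma_k=\log k-\psi(k)$.*

*Proof.* The $i$th summand equals $-\log p(X_i)+\log((n-1)U_i)-\log k-e_p(X_i,r_i)$. Apply the strong law, and Lemmas 2 and 3 with $Q=P$. $\square$

This extends [3, Theorem 1] to all $k$ and to unbounded support. The constant is printed with the opposite sign in [11, Theorem 2], although equations (12) and (13) there give the sign above.

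Suppose a random vector $(X,Y,Z)$ has a density, and that each subvector appearing below satisfies (A). Adding the limits in Theorem 2 gives the following almost sure limits.

- Conditional entropy: $\widehat h_k(X,Y)-\widehat h_k(X)\to h(Y|X)$.
- Mutual information: $\widehat h_k(X)+\widehat h_k(Y)-\widehat h_k(X,Y)\to I(X;Y)-\gamma_k$.
- Conditional mutual information: $\widehat h_k(X,Z)+\widehat h_k(Y,Z)-\widehat h_k(X,Y,Z)-\widehat h_k(Z)\to I(X;Y|Z)$.

## 4 Counterexamples

We first disprove [11, Theorem 1]. Let $d=1$ and $a_j=2^{j^2}$. For each $j\ge1$, let $P$ spread mass $2^{-j}$ uniformly over an interval $I_j$, where either

$$\text{(i)}\quad I_j=[2^{-j},\,2^{-j}+e^{-a_j}]\qquad\text{or}\qquad\text{(ii)}\quad I_j=[e^{a_j},\,e^{a_j}+2^{-j}].$$

In (i) the support lies in $[0,1]$, so the first half of (A) holds. In (ii) the density takes only the values $0$ and $1$, so the second half holds. Example (ii) is modeled on the entropy counterexample in [3, Theorem 3].

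**Proposition 1.** *In either example let $Q=P$, so that $D(P\|Q)=0$, and let $m=n$. For every fixed $k$, along $n=2^j$,*

$$\liminf_{j\to\infty}\mathbb P(\widehat D_k\le-n)\ge e^{-4}/k!.$$

*In particular, $\widehat D_k$ does not converge to the divergence, even in probability.*

*Proof.* Take $j$ large, and put $n=2^j$, $b=a_{j-1}$ and $J=I_1\cup\dots\cup I_{j-1}$. Let $\Delta$ be the distance from $I_j$ to $J$. In both examples,

$$\Delta\ge\frac1{2n},\qquad\frac{|I_j|}{\Delta}\le2ne^{-a_j},\qquad\operatorname{diam}J\le e^b,\qquad p\le e^b\ \text{on }J.$$

Consider the event that exactly one point of the first sample and exactly $k$ points of the second lie in $I_j$, and all the others lie in $J$. Since $P(I_j)=1/n$ and $P(J)=1-2/n$, its probability is

$$(1-2/n)^{n-1}\binom nk n^{-k}(1-2/n)^{n-k}\to e^{-4}/k!.$$

Remove the event that two points of the first sample lie in $J$ within distance $n^{-3}e^{-b}$ of each other. This costs probability at most $\binom n2\cdot2n^{-3}\le1/n$.

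On what remains, the point $X_i\in I_j$ has $s_i/r_i\le|I_j|/\Delta$. Every other $X_i$ has $s_i\le e^b$ and $r_i\ge n^{-3}e^{-b}$. Hence

$$\widehat D_k\le\frac{\log(2n)-a_j}{n}+2b+3\log n+\log\frac n{n-1}.$$

Because $a_j/n=nb/2$, the right side is below $-n$ for large $j$. $\square$

The next result shows that, among distributions with a logarithmic moment, Theorem 1 covers every $P$ for which its conclusion holds.

**Proposition 2.** *Suppose $\mathbb E\log(1+\|X\|)<\infty$ and $\mathbb E|\log p(X)|=\infty$, and let $Q=P$. Then $\widehat D_k\to+\infty$ in probability for some sequence $m_n\to\infty$.*

*Proof.* Keep the notation of the proof of Lemma 3, and put

$$\phi_L(x)=\inf_{0<r\le\rho_L(x)}\log\frac{P(B(x,r))}{|B(x,r)|}.$$

By (7), $\phi_L(x)\ge-\log^+M_PW(x)-(d+1)\log(2+2\|x\|)$. This lower bound is $P$-integrable by Lemma 1(b) and the moment condition. Since $\phi_L\to\log p$ $P$-almost everywhere, we must have $\mathbb E\log p(X)=+\infty$, and Fatou's lemma gives $\mathbb E\phi_L(X)\to\infty$. The bound (6) did not use (A). Together with the strong law, it gives $\frac1n\sum_i\log(U_i/|B(X_i,r_i)|)\to\infty$. By Lemma 2, $\widehat h_k(X)\to-\infty$ almost surely.

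Now fix $m\ge k$. The function $y\mapsto\int\log^+(1/\|x-y\|)\,P(dx)$ is Lebesgue integrable, so it is almost surely finite at every $Y_j$. We also have $\log s_i\ge-\sum_{j\le m}\log^+(1/\|X_i-Y_j\|)$. The strong law, conditionally on the $Y_j$, therefore gives $\liminf_n\frac1n\sum_i\log s_i>-\infty$. By (1), $\widehat D_k\to\infty$ almost surely as $n\to\infty$ with $m$ fixed.

Choose $N_k<N_{k+1}<\cdots$ so that the estimate with sample sizes $(n,m)$ satisfies $\mathbb P(\widehat D_k<m)<1/m$ whenever $n\ge N_m$. Set $m_n=m$ for $N_m\le n<N_{m+1}$. $\square$

The statement in [11] does not say how $n$ and $m$ grow. Theorem 1 allows any sequence $m_n\to\infty$. An unrestricted almost sure double limit, by contrast, fails for every pair $P\ll Q$.

**Proposition 3.** *For each fixed $n>k$, $\liminf_{m\to\infty}\widehat D_k=-\infty$ almost surely.*

*Proof.* Condition on $X_1,\dots,X_n$, which are almost surely distinct Lebesgue points of $q$ with $q(X_i)>0$. Fix $t>0$. The balls of volume $t/m$ around them are eventually disjoint and have $Q$-masses $(tq(X_i)+o(1))/m$. The numbers of points $Y_1,\dots,Y_m$ in these balls thus converge in law to independent Poisson variables with positive means.

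The event that every ball holds at least $k$ points therefore has a positive limiting probability. It occurs for infinitely many $m$ with positive probability, and hence with probability one by the Hewitt-Savage zero-one law. Whenever it occurs, $\widehat D_k\le\log(t/k)-\widehat h_k(X)$. Let $t\to0$ along a sequence. $\square$

## 5 Conclusions

Absolute continuity alone does not make the fixed-$k$ divergence estimate consistent, because one isolated sample point can outweigh all the others. If $P$ has finite entropy and a logarithmic moment, almost sure convergence holds in every dimension, for every $k$, and for every $Q$ with a density and $P\ll Q$. The proof treats the masses of the neighbor balls by bounded differences and their average densities by dominated convergence, with one maximal inequality serving both steps. Among distributions with a logarithmic moment, finite entropy is the exact condition. We have not characterized consistency for distributions with heavier tails.
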